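# Computational Limits of Low-Rank Tensor Recovery Based on Fractional Regularization with Ky Fan $p$-$k$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how far any efficient method, convex or not, can improve the null space guarantees of tensor nuclear norm (TNN) minimization. The answer is expressed through the ratio of the TNN to the tensor Ky Fan $p$-$k$ norm (TNPK). If this ratio is bounded below on the null space of the measurements by a constant larger than $2r/\min\{r,k\}^{1/p}$, then TNN minimization recovers every tensor of tubal rank $r$. Under the randomized exponential time hypothesis, we prove that no polynomial-time algorithm succeeds for any smaller constant. This holds at every fixed rank. In particular, a rank-one $n\times n$ matrix cannot be recovered even weakly under a null space property (NSP) of order $2^{(\log n)^{\Omega(1)}}$ with constant $1+o(1)$. We also prove that the TNPK model is NP-hard to approximate within any constant, and quasi-NP-hard within $2^{(\log n)^{1-\delta}}$, even when a rank-one solution exists. Both results rest on a new dimension-free inequality for the nuclear norm of flattened symmetric tensors.

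## I. Introduction

Multiway data such as videos and multispectral images are often observed through incomplete linear measurements. Low-rank tensor recovery reconstructs them by solving

$$\min_{\mathcal X}\ \operatorname{rank}_t(\mathcal X)\quad\text{s.t.}\quad F(\mathcal X)=\mathbf b,\tag{1}$$

where $F$ is a linear operator, $\mathbf b\neq 0$, and $\operatorname{rank}_t$ is the tubal rank [1], [2]. Matrices are the tensors with one frontal slice.

The usual convex substitute for the rank is the TNN. Its minimization recovers all tensors of tubal rank $r$ when $F$ has the NSP of order $r$ with a constant below $1$; see [3], [4] for matrices. Many nonconvex surrogates have been designed to recover more. Fractional surrogates are attractive because, like the rank, they are scale invariant [5]–[7]. Fan, Zhang, Wang, Zhao, and Huang [8] recently unified several of them in the TNPK model

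$$\min_{\mathcal X}\ \|\mathcal X\|_{\mathrm{TNPK}}:=\frac{\|\mathcal X\|_*}{\|\mathcal X\|_{p,k}}\quad\text{s.t.}\quad F(\mathcal X)=\mathbf b.\tag{2}$$

They report better reconstructions than with the TNN. Their guarantee, for $p=1$, assumes an NSP constant below $1/2$, where the convex method is already exact. Two questions remain. Can (2) be solved, at least approximately? Can it, or any other surrogate, give an efficient algorithm under a weaker null space condition than the convex one?

Hardness results for sparse vectors cannot answer these questions at fixed rank. A vector of fixed sparsity can be found by enumerating supports. For fixed $k$ and $p=1$, the vector version of (2) reduces to polynomially many linear programs. We show that matrices and tensors behave differently, already at rank one. Our contributions are the following.

- We find the exact threshold for polynomial-time recovery under a TNPK bound on the null space. Assuming the randomized exponential time hypothesis, it equals the convex threshold $2r/\min\{r,k\}^{1/p}$. Thus an NSP of order $k$ with constant $0.99$ lets the TNN recover every tubal rank up to $k$, whereas with constant $1.01$ no efficient algorithm is guaranteed to recover tubal rank one, however large $k$ is.
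- We prove that (2) is NP-hard to approximate within every constant and quasi-NP-hard within an almost polynomial factor, for every nontrivial $(p,k)$.
- We prove that a symmetric tensor whose flattening has a small nuclear-to-Frobenius ratio correlates, after conditioning, with a product distribution. The bound depends on neither the dimension nor the order.

Section II discusses earlier work, and Section III collects definitions and quoted results. Section IV treats the approximability of (2), and Section V establishes the recovery threshold. Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Fractional regularization and null space conditions

Rahimi et al. [5] proved local optimality for the $\ell_1/\ell_2$ ratio under a strengthened NSP. The ratio was carried to matrices in [6], and local optimality results for tensors appear in [7], [8]. Global minimizers of Schatten quasi-norms are exact under null space conditions weaker than the convex one [9], but that theory supplies no efficient algorithm. Remark V.2 shows that no such algorithm should be expected.

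### B. Hardness of sparse and low-rank problems

Exact minimization of $\ell_1/\ell_2$ is NP-hard [10]. So are computing NSP constants [11] and approximating the sparsest vector in a real subspace [12]. Lin, Mirrokni, and Woodruff [13] give a conditional lower bound for sparse least squares in terms of the restricted condition number. All these results need unbounded sparsity.

Guruswami, Ren, and Tang [14] use moment matrices to separate rank one from large rank over finite fields of characteristic two. Large rank does not imply a large norm ratio, since the extra singular values may be tiny. The results of Harrow and Montanaro [15] on separable states imply that (2) has no constant-factor approximation under the exponential time hypothesis, but their reduction has superpolynomial size. Neither work imposes an NSP on the instances that have a solution. Such a promise forces the solution to be unique and stable, and meeting it is the main difficulty in Section V.

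### C. Borrowed techniques

Our lift is a moment matrix, as in [14]. The conditioning in Theorem IV.1 is the entropy argument of correlation rounding and information-theoretic de Finetti theorems [16], [17]. The tensor-power dual certificates follow Lovász [18]. Section V uses the intersecting-planes argument of Raz and Safra [19], the vanishing-polynomial encoding of Ben-Sasson and Sudan [20], and the expansion argument for multiplicity codes of Kalev and Ta-Shma [21]. We prove the versions that we need.

## III. Notations and Preliminaries

Tensors are real, of size $n\times n\times n_3$, and written in calligraphic letters. For a matrix, $\|\cdot\|$ is the spectral norm. Logarithms are in base $2$, and $[R]=\{1,\dots,R\}$. We fix $n_3\ge1$ and a transform $L$ with $L^*L=\ell I$ whose entries can be approximated in polynomial time. The input $(F,\mathbf b)$ is rational.

**Definition III.1** (tensor singular values and norms [2], [8]). Let $\bar X^{(i)}$ be the frontal slices of $\mathcal X\times_3L$. Put $\sigma_j(\mathcal X)=\ell^{-1}\sum_i\sigma_j(\bar X^{(i)})$, with $\sigma_j=0$ for $j>n$. The tubal rank is the number of nonzero $\sigma_j(\mathcal X)$, and

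$$\|\mathcal X\|_*=\sum_j\sigma_j(\mathcal X),\qquad \|\mathcal X\|_{p,k}=\Big(\sum_{j\le k}\sigma_j(\mathcal X)^p\Big)^{1/p}.$$

We fix $p\in[1,\infty]$ and $k\in\mathbb N\cup\{\infty\}$. We exclude $(p,k)=(1,\infty)$, for which the ratio is constant. For matrices, $(2,\infty)$ gives the nuclear-to-Frobenius ratio.

**Definition III.2** (null space ratio). Let $\gamma_{p,k}(F)$ be the infimum of $\|\mathcal W\|_{\mathrm{TNPK}}$ over nonzero $\mathcal W$ in the null space $\mathcal N(F)$. We say that $F$ has the NSP of order $k$ with constant $\rho>0$ if $\sum_{j\le k}\sigma_j(\mathcal W)\le\rho\sum_{j>k}\sigma_j(\mathcal W)$ on $\mathcal N(F)$. Equivalently, $\gamma_{1,k}(F)\ge1+1/\rho$.

**Lemma III.1** (embedding). *Let $\iota_r(X)$ have first frontal slice $X\otimes I_r$ and all other slices zero. Its singular values are those of $X$, each repeated $r$ times and multiplied by a common positive constant.*

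*Proof.* The transformed slices are $L_{i1}(X\otimes I_r)$, and the first column of $L$ is nonzero. ∎

**Lemma III.2** (block inequalities). *If the rows and columns of $X$ are partitioned, with blocks $X_{ij}$, then*

$$\Big(\sum_{i,j}\|X_{ij}\|_*^2\Big)^{1/2}\le\|X\|_*,\qquad\sum_i\|X_{ii}\|_*\le\|X\|_*.$$

*Proof.* Both left sides are seminorms that are at most $1$ on rank-one matrices of norm $1$. Apply the triangle inequality to the singular value decomposition. ∎

The *randomized exponential time hypothesis* (rETH) says that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$. We use three known results.

**Theorem III.1** (gap satisfiability [22]). *For some $\eta_0\in(0,1)$ the following is NP-hard. Given a formula in which each clause has three distinct variables and each variable occurs in five clauses, distinguish whether it is satisfiable or every assignment violates at least an $\eta_0$ fraction of the clauses.*

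**Theorem III.2** (sparsification [23]). *For each $\delta>0$ there is an integer $c$ such that any 3-CNF on $N$ variables can be written, in time $2^{\delta N}N^{O(1)}$, as a disjunction of at most $2^{\delta N}$ 3-CNFs on the same variables, in each of which every variable occurs at most $c$ times.*

**Theorem III.3** (isolation [24]). *Suppose that, for every $\delta>0$, satisfiability of 3-CNFs with at most one satisfying assignment can be decided in randomized time $O(2^{\delta N})$. Then rETH fails.*

## IV. Inapproximability of Fractional Regularization

Let $\Sigma$ be a finite set and $t\ge1$. We identify a function $y:\Sigma^{4t+2}\to\mathbb R$ with the square matrix $X$ whose row index consists of the first $2t+1$ arguments and whose column index consists of the others. Write these indices as $(z,C,A)$ and $(z',C',B)$, where $z,z'\in\Sigma$ and $C,C',A,B\in\Sigma^t$. The $4t$ arguments other than $z,z'$ are called *inner*. Fixing $w=(z,C,z',C')$ leaves a block $X_w$ indexed by $(A,B)$.

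**Definition IV.1** (product correlation). Let $y$ be symmetric in its inner arguments. If $X_w\ne0$, draw $(A,B)$ with probability $X_w(A,B)^2/\|X_w\|_F^2$. All $2t$ coordinates then have the same law $\mu_w$. Let $v_w=\sqrt{\mu_w}$, a unit vector in $\mathbb R^\Sigma$, and put

$$c_w=\max_{D,D'}\big\langle X_w,\ D\,(v_wv_w^{\top})^{\otimes t}D'\big\rangle,\qquad \operatorname{corr}(X)=\Big(\sum_wc_w^2\Big)^{1/2}.$$

Here $D,D'$ range over diagonal matrices with entries in $[-1,1]$, and $c_w=0$ if $X_w=0$.

**Theorem IV.1** (dimension-free inequality). *If $y$ is symmetric in its inner arguments, then*

$$\|X\|_F^{12}\le128\,\|X\|_*^{11}\operatorname{corr}(X).\tag{3}$$

To use (3), we force $y$ to vanish on certain entries. The test matrix in $c_w$ may be changed freely on those entries, and a suitable change makes its spectral norm exponentially small in $t$.

**Definition IV.2** (symmetric lift). Let $V\subseteq\mathbb R^\Sigma$ be a subspace, and let $E$ be a set of pairs of distinct elements of $\Sigma$. The space $\mathcal L_t(V,E)$ consists of the matrices $X$ for which:

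1. $y$ is symmetric in all $4t+2$ arguments;
2. fixing all arguments but one gives a vector in $V$;
3. $y$ vanishes whenever two of its arguments form a pair in $E$.

If $u\in V$ and the support of $u$ contains no pair of $E$, then $u^{\otimes(4t+2)}$ is a rank-one element of $\mathcal L_t(V,E)$.

**Theorem IV.2** (inapproximability). *Consider the problem of distinguishing the following two cases of (2).*

- *Some feasible tensor has tubal rank one, so that the optimal value is $1$.*
- *Every feasible tensor satisfies $\|\mathcal X\|_{\mathrm{TNPK}}\ge g$.*

*This problem is NP-hard for every constant $g>1$. For $g=2^{(\log n)^{1-\delta}}$ with fixed $\delta\in(0,1)$, it has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.*

Theorems IV.1 and IV.2 are proved in Appendix A.

## V. The Threshold for Low-Rank Tensor Recovery

Theorem IV.2 leaves open the possibility that recovery is easy whenever the null space contains nothing close to a low-rank tensor. We now rule this out.

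### A. Main results

Put $\varepsilon_n=2^{-(\log n)^{1/12}}$. An algorithm *weakly recovers* $\mathcal X$ if, given $F$ and $F(\mathcal X)$, it returns with probability at least $2/3$ a nonzero tensor $\hat{\mathcal X}$ with

$$\langle\hat{\mathcal X},\mathcal X\rangle\ge\varepsilon_n\|\hat{\mathcal X}\|_F\|\mathcal X\|_F .$$

**Theorem V.1** (hardness at fixed rank). *Assume rETH and fix $r\ge1$. No randomized polynomial-time algorithm weakly recovers all tensors of tubal rank $r$, for all sufficiently large $n$, under the promise that every $\mathcal W\in\mathcal N(F)$ satisfies*

$$\sigma_1(\mathcal W)\le\frac{1}{2r}\|\mathcal W\|_*,\qquad\sigma_{r+1}(\mathcal W)\le\varepsilon_n\|\mathcal W\|_*.\tag{4}$$

**Theorem V.2** (exact threshold). *Fix $r\ge1$ and a constant $\gamma$, and let $\gamma^*=2r/\min\{r,k\}^{1/p}$.*

*(I) If $\gamma>\gamma^*$, then TNN minimization recovers every tensor of tubal rank at most $r$ whenever $\gamma_{p,k}(F)\ge\gamma$. It takes time polynomial in the input length and the number of bits of accuracy.*

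*(II) If $\gamma<\gamma^*$ and rETH holds, then no randomized polynomial-time algorithm weakly recovers all tensors of tubal rank $r$ under the promise $\gamma_{p,k}(F)\ge\gamma$. This remains true when $F$ is also promised to be injective on tensors of tubal rank at most $r$.*

*Proof.* Part (I) is the standard NSP argument [4]. The mean of the largest $r$ singular values is at most $\min\{r,k\}^{-1/p}\|\mathcal W\|_{p,k}$. Hence $2\|\mathcal W\|_{1,r}\le(\gamma^*/\gamma)\|\mathcal W\|_*$ on $\mathcal N(F)$. Apply Mirsky's inequality $\|X+W\|_*\ge\sum_j|\sigma_j(X)-\sigma_j(W)|$ to each transformed slice. For $\operatorname{rank}_t(\mathcal X)\le r$ this gives

$$\|\mathcal X+\mathcal W\|_*\ge\|\mathcal X\|_*+\|\mathcal W\|_*-2\|\mathcal W\|_{1,r}\ge\|\mathcal X\|_*+(1-\gamma^*/\gamma)\|\mathcal W\|_*.$$

So a nearly optimal feasible point, which the ellipsoid method finds, is close to $\mathcal X$.

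For (II), split the singular values after index $r$. Under (4),

$$\frac{\|\mathcal W\|_{p,k}}{\|\mathcal W\|_*}\le\frac1{\gamma^*}+\min\{k\varepsilon_n,\varepsilon_n^{1-1/p}\}=\frac1{\gamma^*}+o(1).$$

Also, at least half of $\|\mathcal W\|_*$ lies beyond index $r$, so a nonzero null tensor has tubal rank at least $1/(2\varepsilon_n)$. Thus (4) implies both promises for large $n$, and Theorem V.1 applies. ∎

**Remark V.1.** For $p=1$ and $k\ge r$, the threshold is $2$, which corresponds to NSP constant $1$. Condition (4) gives the NSP of order $\lfloor\varepsilon_n^{-1/2}\rfloor$ with constant $1+O(\varepsilon_n^{1/2})$. For the nuclear-to-Frobenius ratio of matrices, the threshold is $2\sqrt r$, although any ratio above $\sqrt{2r}$ already gives uniqueness.

**Remark V.2.** Nonconvex models are exact on the hard instances. For $r=1$ and large $n$, every other feasible tensor has tubal rank at least $1/(2\varepsilon_n)-1$. The true tensor is therefore the unique global minimizer of (2).

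Next, fix $\lambda\in(0,1)$, put $K=\lfloor\varepsilon_n^{-1/2}\rfloor$, and normalize $\|\mathcal W\|_*=1$. Then (4) gives

$$\sum_{j\le K}\sigma_j^\lambda\le K^{1-\lambda},\qquad\sum_{j>K}\sigma_j^\lambda\ge\varepsilon_n^{\lambda-1}\big(\tfrac12-K\varepsilon_n\big).$$

So the Schatten-$\lambda$ null space condition [9] holds with order tending to infinity and constant tending to zero. Under rETH, even this does not permit efficient recovery of rank one.

### B. Agreement systems

We first construct a space of vectors with exactly one concentrated direction. Let a set $\Sigma$ of *labels* be partitioned into *blocks* $\Sigma_1,\dots,\Sigma_R$. For each pair $i\ne j$, let $\Sigma_i\cup\Sigma_j$ be partitioned into *cells*. The two *sides* of such a cell are its intersections with $\Sigma_i$ and $\Sigma_j$. Each label thus lies in $R-1$ cells.

Labels in different blocks are *compatible* if they share a cell. A *solution* is a set of pairwise compatible labels, one from each block.

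**Definition V.1.** This structure is an *$(R,d,\Lambda)$ agreement system* if the following conditions hold.

- **A1:** Two distinct labels of one block share at most $d$ cells.
- **A2:** If two labels in different blocks are incompatible, at most $d$ blocks contain a label compatible with both.
- **A3:** Any set of at least $4d$ pairwise compatible labels is contained in a solution.
- **A4:** If $S\subseteq\Sigma_i$ and $|S|\le R^2$, there are at most $\Lambda|S|$ pairs $(a,C)$ such that $a\in S$ and the cell $C$ contains $a$ and another label of $S$.

Let $V$ be the space of vectors $v\in\mathbb R^\Sigma$ that have equal sums on the two sides of every cell. Let $E$ be the set of pairs of distinct labels in a common block. If the solution is unique, let $u\in V$ be its indicator and let $\Pi$ be the orthogonal projector onto $u^\perp$.

**Lemma V.1** (construction). *Fix $c$. Let $\varphi$ be a 3-CNF on $N$ variables, each occurring at most $c$ times, with $N$ large. Put $s=\lceil N^{1/12}\rceil$. In time $2^{O(s^{10})}$ one can construct an agreement system with*

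$$R=2^{\lfloor s/4\rfloor},\qquad d=s^3,\qquad\Lambda=2s^5,\qquad|\Sigma|\le2^{O(s^{10})}.$$

*It has no solution if $\varphi$ is unsatisfiable, and exactly one if $\varphi$ has exactly one satisfying assignment.*

**Lemma V.2** (one concentrated direction). *Suppose that an agreement system has a unique solution, with $R\ge16d$ and $\Lambda\ge d\ge1$. Then, for an absolute constant $C_0$,*

$$\sqrt R\,\|\Pi v\|_2\le C_0\Lambda^{5/2}R^{-1/10}\|v\|_1\qquad(v\in V).$$

**Lemma V.3** (one large singular value). *Suppose that an agreement system has a unique solution and that $\sqrt R\|\Pi v\|_2\le4^{-t}\|v\|_1$ on $V$. Then every $X\in\mathcal L_t(V,E)$ satisfies*

$$\sigma_2(X)\le2\sqrt{4t+2}\;2^{-t/12}\|X\|_*.$$

These three lemmas are proved in Appendix B.

### C. Proof of Theorem V.1

Suppose that such an algorithm exists. Fix $\delta>0$, and apply Theorem III.2 to a 3-CNF with at most one satisfying assignment. Each resulting formula $\varphi$ also has at most one. We give a test that takes time $2^{o(N)}$, never accepts an unsatisfiable $\varphi$, and accepts a satisfiable $\varphi$ with probability at least $2/3$. Testing all the formulas takes time $2^{\delta N+o(N)}$. Since $\delta$ is arbitrary, Theorem III.3 then contradicts rETH.

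*The instance.* Construct the system of Lemma V.1 and put $t=\lfloor s/100\rfloor$. Let $F(\mathcal X)=\mathbf b$ be the linear equations expressing

$$\mathcal X=\iota_r(X),\qquad X\in\mathcal L_t(V,E),\qquad\operatorname{Tr}X=1.$$

Here $n=r|\Sigma|^{2t+1}$, so $\log n=O(s^{11})=o(N)$ and $\varepsilon_n=2^{-o(s)}$. Writing the equations and running the algorithm up to its time bound take time $2^{o(N)}$.

*The promise.* Suppose that $\varphi$ is satisfiable. Then $n\ge R$ is large. The rank-one matrix $X_0=(u/\sqrt R)^{\otimes(4t+2)}$ has trace and Frobenius norm $1$, and $\iota_r(X_0)$ is feasible with tubal rank $r$.

Every null tensor is $\iota_r(W)$ with $W\in\mathcal L_t(V,E)$ and $\operatorname{Tr}W=0$. Since $W$ is symmetric and traceless, $\sigma_1(W)\le\|W\|_*/2$. The coefficient in Lemma V.2 is $s^{O(1)}2^{-s/40}\le4^{-t}$ for large $N$. Lemma V.3 gives

$$\sigma_2(W)\le2^{-\Omega(s)}\|W\|_*\le\varepsilon_n\|W\|_*.$$

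By Lemma III.1, the promise (4) holds.

*The test.* Normalize the output in Frobenius norm and apply the adjoint of the isometry $\iota_r/\sqrt r$. This gives a matrix $\hat X$ with $\|\hat X\|_F\le1$. Let $f(a)$ be the Frobenius norm of the part of $\hat X$ whose first argument is $a$. The list $\{a:f(a)\ge R^{-3/4}/2\}$ has at most $4R^{3/2}$ labels. Accept if it contains $4d$ pairwise compatible labels. Exhaustive search takes time $2^{O(s^4)}$, and by A3 the test accepts only satisfiable formulas.

If weak recovery succeeds, then $\langle\hat X,X_0\rangle\ge\varepsilon_n\ge R^{-1/4}$. Hence $\sum_{a:u(a)=1}f(a)\ge R^{1/4}$. Labels outside the list contribute at most $R^{1/4}/2$ to this sum. By the Cauchy–Schwarz inequality, the list contains at least $\sqrt R/4\ge4d$ labels of the solution, so the test accepts. ∎

## VI. Conclusions

Under rETH, TNN minimization attains the best recovery threshold that any polynomial-time algorithm can derive from a TNPK bound on the null space. Below that threshold, nonconvex models can have the correct unique minimizer while even weak recovery is intractable. The TNPK model is also hard to approximate within an almost polynomial factor. Both statements hold at rank one and for every fixed transform considered here.

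These are worst-case results for general linear measurements. They do not exclude gains on random or natural data, and they do not concern entry sampling, where one missing entry already gives a null tensor of tubal rank one. It remains open whether Theorem V.1 holds assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and whether the NSP order and the approximation factor can be raised to $n^{\Omega(1)}$.

## Appendix A: Proofs of Theorems IV.1 and IV.2

### A. Proof of Theorem IV.1

By homogeneity, assume $\|X\|_F=1$, and put $K=\|X\|_*\ge1$. Draw an entry of $X$ with probability equal to its square.

*Step 1: mutual information.* Write $X=\sum_j\sigma_jf_jg_j^\top$. Define probability vectors $\alpha=K^{-1}\sum_j\sigma_jf_j^2$ and $\alpha'=K^{-1}\sum_j\sigma_jg_j^2$, with entrywise squares. By the Cauchy–Schwarz inequality,

$$X(i,i')^2\le K^2\alpha(i)\alpha'(i').$$

Mutual information is the least relative entropy to a product law. So the row and column indices have mutual information at most $2\log K$.

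*Step 2: conditioning.* Let $x_1,\dots,x_{4t}$ be the inner arguments, the first $2t$ belonging to the row. They are exchangeable given $(z,z')$. Hence the entropies $h_j=H(x_j\mid z,z',x_1,\dots,x_{j-1})$ are nonincreasing. By the chain rule,

$$2\log K\ge I(x_1,\dots,x_{2t};\,x_{2t+1},\dots,x_{4t}\mid z,z')=\sum_{j=1}^{2t}(h_j-h_{2t+j})\ge\sum_{j=1}^{t}(h_{2t+1}-h_{2t+j}).$$

The variable $w$ consists of $z,z'$ and $2t$ inner arguments. By exchangeability, the last sum equals $\mathbb E\,\xi$, where

$$\xi=\log\frac{\Pr(A\mid w)}{\mu_w^{\otimes t}(A)}.$$

Since $\log x\le x$, the negative part of $\xi$ has mean at most $\mathbb E\,2^{-\xi}\le1$. Thus $\mathbb E\,\xi_+\le\log(2K^2)$. Put $M=(2K^2)^4$. By Markov's inequality, the event $\Pr(A\mid w)>M\mu_w^{\otimes t}(A)$ has probability at most $1/4$. The same holds for $B$.

*Step 3: truncation.* In each $X_w$, replace these exceptional rows and columns by zero, obtaining $X'_w$. Then $\sum_w\|X'_w\|_F^2\ge1/2$. Put $m_w=\|X_w\|_F$ and $s_w=\|X'_w\|$. By Lemma III.2,

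$$\frac12\le\sum_ws_w\|X_w\|_*\le K\Big(\sum_ws_w^2\Big)^{1/2}.\tag{5}$$

Suppose that $s_w>0$, and let $f,g$ be top singular vectors of $X'_w$. They are supported on the retained rows and columns. Since $f=X'_wg/s_w$,

$$|f(A)|\le\frac{m_w}{s_w}\sqrt{M\mu_w^{\otimes t}(A)},$$

and likewise for $g$. Therefore $s_w=f^\top X_wg\le Mm_w^2s_w^{-2}c_w$, that is, $s_w^3\le Mm_w^2c_w$. Hölder's inequality and $\sum_wm_w^2=1$ give

$$\sum_ws_w^2\le M^{2/3}\sum_wm_w^{4/3}c_w^{2/3}\le\big(M\operatorname{corr}(X)\big)^{2/3}.$$

Together with (5), this yields $\operatorname{corr}(X)\ge1/(8K^3M)=1/(128K^{11})$. ∎

### B. Proof of Theorem IV.2

Take a formula from Theorem III.1 with $M$ clauses, and add two new Boolean variables per clause. There are now $N\le3M$ variables. Let $\Sigma$ be the set of $2N$ literals, and let $E$ consist of the complementary pairs $\{a,\bar a\}$.

Let $V$ consist of the vectors $x$ for which $x_a+x_{\bar a}$ has a common value $x_0$ and

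$$x_{a_1}+x_{a_2}+x_{a_3}-x_{b_1}-x_{b_2}=x_0\tag{6}$$

for each clause $a_1\vee a_2\vee a_3$ with new variables $b_1,b_2$. The instance of (2) is

$$\mathcal X=\iota_1(X),\qquad X\in\mathcal L_t(V,E),\qquad\operatorname{Tr}X=1.$$

A satisfying assignment extends to the new variables so that the indicator $u$ of its true literals lies in $V$. A multiple of $u^{\otimes(4t+2)}$ is then feasible and has rank one. Assume from now on that every assignment violates at least $\eta_0M$ clauses.

*Step 1: complementary literals overlap.* Let $(x_a)_{a\in\Sigma}$ be vectors in a Euclidean space that satisfy the equations of $V$, with $\sum_a\|x_a\|^2=1$. We claim that

$$\beta:=\sum_{a\in\Sigma}\|x_a\|\,\|x_{\bar a}\|\ge\eta:=\eta_0/152.\tag{7}$$

In each complementary pair, declare a literal of smaller norm false. Let $u$ indicate the true literals, and put $e_a=x_a-u_ax_0$. If $a$ is false, then $e_a=x_a$ and $e_{\bar a}=-x_a$. Hence $\sum_a\|e_a\|^2\le\beta$.

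For a violated clause, (6) bounds $\|x_0\|$ by the norm of a signed sum of five of the $e_a$. Each literal appears in at most five equations, so $\eta_0M\|x_0\|^2\le25\beta$. Thus

$$1\le2N\|x_0\|^2+2\beta\le152\beta/\eta_0,$$

which is (7).

*Step 2: a dual certificate.* Let $X\in\mathcal L_t(V,E)$ and $X_w\ne0$. The slices of $X_w/\|X_w\|_F$ along one argument satisfy the equations of $V$, and their norms are the entries of $v=v_w$. Let $J$ be the permutation matrix exchanging $a$ and $\bar a$. By (7), $\beta=v^\top Jv\ge\eta$.

Put $\tau=\beta/2$ and $Q=vv^\top-\tau J$. Then

$$Q^\top Q\preceq(v-\tau Jv)(v-\tau Jv)^\top+\tau^2I,$$

so $\|Q\|^2\le1-2\tau\beta+2\tau^2\le1-\eta^2/2$. On the support of $X_w$ no two arguments are complementary, so $Q^{\otimes t}$ and $(vv^\top)^{\otimes t}$ agree there. Hence

$$c_w\le(1-\eta^2/2)^{t/2}\|X_w\|_*.$$

*Step 3: the gap.* By Lemma III.2, $\operatorname{corr}(X)\le(1-\eta^2/2)^{t/2}\|X\|_*$. Theorem IV.1 now gives

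$$\|X\|\le\|X\|_F\le\varepsilon\|X\|_*,\qquad\varepsilon=2(1-\eta^2/2)^{t/24}.$$

Since $\|X\|_{p,k}\le\min\{k\varepsilon,\varepsilon^{1-1/p}\}\|X\|_*$, every feasible tensor has TNPK at least $2^{\Omega(t)}$ for large $t$.

The reduction is deterministic and takes time polynomial in $n=(2N)^{2t+1}$. A large constant $t$ proves the first assertion. For the second, take $t=\lceil(\log N)^{2/\delta}\rceil$. Then $n$ is quasi-polynomial in $N$, and $(\log n)^{1-\delta}=o(t)$. ∎

## Appendix B: Proofs of Lemmas V.1–V.3

### A. Proof of Lemma V.1

Put $m=ds=s^4$, so that $N\le m^3$, and put $h=4c^2$. Choose a prime $q\in(R^4,2R^4]$ and work over $\mathbb F_q$. For large $N$ we have $R\ge sm$. Let $H=\{0,\dots,m-1\}$.

*Step 1: arranging the formula.* Distribute the clauses evenly among $m$ rows. Each row then has at most $3cm^2$ variable occurrences. Assign the variables to $m$ columns one at a time. An occurrence goes into the *bin* given by the row of its clause and the column of its variable.

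In each row, fewer than $m/c$ bins hold more than $3c^2m$ occurrences. A new variable meets at most $c$ rows, so some column avoids all such bins in those rows. Choosing that column keeps every bin at size at most $3c^2m+c\le mh$.

Store the occurrences of bin $(\alpha,\beta)$ in distinct entries of $G_0(\alpha,\beta,\cdot)$, where $G_0:H^3\to\mathbb F_q^h$ is an unknown array. Impose the following equations.

- On each slice with fixed first coordinate, unused entries vanish, used entries satisfy $x^2=x$, and the clauses of that row hold.
- On each slice with fixed second coordinate, consecutive occurrences of the same variable are equal.

The solutions $G_0$ correspond bijectively to the satisfying assignments of the variables occurring in $\varphi$. After padding, each slice has exactly $2m^2h$ equations, of degree at most $3$.

*Step 2: polynomial identities.* Let $\mathcal P$ be the space of polynomials in $T_1,T_2,T_3$ of degree less than $m$ in each variable. By interpolation, regard $G_0$ as an element of $\mathcal P^h$. For a list $G$ of polynomials, form the list $G^{[\nu]}(T)$ by setting $T_\nu=T$ and letting the other two variables range over $H^2$. This identifies $\mathcal P$ with lists of $m^2$ univariate polynomials of degree less than $m$.

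For $\nu=1,2$, interpolate the coefficients of the slice equations. This gives a polynomial map $\Phi_\nu(T,\cdot)$, of degree less than $m$ in $T$, such that $\Phi_\nu(\alpha,\cdot)=0$ is the system for slice $T_\nu=\alpha$. Let $Z(T)=\prod_{\alpha\in H}(T-\alpha)$.

Let $G\in\mathcal P^{13h}$ consist of $G_0$ and of lists $U_{\nu,e}\in\mathcal P^{2h}$, for $\nu=1,2$ and $e=0,1,2$. Define

$$\Psi_\nu[G]=\Phi_\nu\big(T,G_0^{[\nu]}(T)\big)-Z(T)\sum_{e=0}^2T^{em}U_{\nu,e}^{[\nu]}(T).$$

These polynomials have degree less than $4m$. Call $G$ a *certificate* if $\Psi_1[G]=\Psi_2[G]=0$. The array $G_0$ solves the slice equations exactly when $Z$ divides the first term for $\nu=1,2$. The quotients then have degree less than $3m$ and determine the $U_{\nu,e}$. So certificates correspond bijectively to solutions $G_0$.

*Step 3: labels and cells.* A label of block $i\in[R]$ is a triple $a=(a^1,a^2,a^3)$ of elements of $\mathcal P^{13h}$ such that $a^\nu$ has degree less than $s$ in $T_\nu$ for each $\nu$, and

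$$(T-i)^s\mid\Psi_\nu[a^\nu]\qquad(\nu=1,2).$$

Labels of different blocks are regarded as distinct. Each block has at most $q^{39hsm^2}=2^{O(s^{10})}$ labels, which we enumerate.

Fix $i\ne j$. For each of the six ordered pairs $\nu\ne\omega$, take the residue of $a^\nu$ for $a\in\Sigma_i$, and of $b^\omega$ for $b\in\Sigma_j$, modulo the ideal $\big((T_\nu-i)^s,(T_\omega-j)^s\big)$. A cell consists of the labels with the same six residues.

The residue of $\Psi_\nu[G]$ modulo $(T-i)^s$ depends only on $G$ modulo $(T_\nu-i)^s$. Therefore each certificate $G$ yields a solution, whose label in block $i$ is $(G\bmod(T_\nu-i)^s)_{\nu=1,2,3}$.

We repeatedly use the following fact: a nonzero polynomial of degree less than $m=ds$ is divisible by $(T-j)^s$ for fewer than $d$ values of $j$.

*Step 4: A1–A3.* For a label $a$ and each $\nu\ne\omega$, expand $a^\nu$ in the monomials of the variables other than $T_\omega$. The coefficients are univariate polynomials in $T=T_\omega$ of degree less than $m$. Collect them all in a list $\tilde a(T)$. The map $a\mapsto\tilde a$ is injective on a block. Two labels of that block share their cell toward block $j$ exactly when $(T-j)^s$ divides the difference of their lists. This proves A1.

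For A2, let $b\in\Sigma_j$ and $b'\in\Sigma_{j'}$ be incompatible. For some $\nu\ne\omega$, the remainder of $b^\nu-b'^\omega$ modulo $\big((T_\nu-j)^s,(T_\omega-j')^s\big)$ is nonzero. Let $\kappa$ be the third index. If $a\in\Sigma_i$ is compatible with both labels, comparison with $a^\kappa$ shows that $(T_\kappa-i)^s$ divides this remainder. This happens for fewer than $d$ values of $i$.

For A3, let $(a_i)_{i\in I}$ be pairwise compatible, with $a_i\in\Sigma_i$ and $|I|\ge4d$. Choose $I_0\subset I$ of size $d$. The Chinese remainder theorem gives $G\in\mathcal P^{13h}$ with $G\equiv a_i^1\pmod{(T_1-i)^s}$ for $i\in I_0$.

Say that $(i,\nu)$ *matches* if $G\equiv a_i^\nu\pmod{(T_\nu-i)^s}$. By compatibility and the fact above, $(j,\omega)$ matches whenever, for some $\nu\neq\omega$, the pair $(i,\nu)$ matches for $d$ indices $i\in I\setminus\{j\}$. We conclude in turn that:

1. $(j,2)$ matches for all $j\in I\setminus I_0$;
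2. $(i,1)$ matches for all $i\in I$;
3. $(j,2)$ and $(j,3)$ match for all $j\in I$.

Thus $\Psi_\nu[G]$ is divisible by $\prod_{i\in I}(T-i)^s$, which has degree at least $4m$. So $G$ is a certificate, and the $a_i$ belong to its solution. Taking $I=[R]$ shows that every solution comes from a certificate. This also proves the assertion about the number of solutions.

*Step 5: A4.* This step follows Kalev and Ta-Shma [21]. Let $S\subseteq\Sigma_i$ be nonempty with $|S|\le R^2$. Since $q>R^4$, some linear combination $f_a\in\mathbb F_q[T]$ of the entries of $\tilde a$ is injective in $a\in S$. Indeed, a random combination identifies a given pair with probability at most $1/q$. If two labels share their cell toward block $j$, their polynomials have the same *jet* $(f(j),f'(j),\dots,f^{(s-1)}(j))$.

At most $R^3<2^s$ jets occur as $a\in S$ and $j\in[R]$ vary. So a nonzero multilinear polynomial $\Theta_0(Y_0,\dots,Y_{s-1})$ vanishes on all of them. Let $\Theta_{l+1}$ be the coefficient in $\Theta_l$ of the highest-indexed variable that occurs in it, and continue until a nonzero constant is reached.

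Write $\Theta_l[f]=\Theta_l(f,f',\dots,f^{(s-1)})$, a polynomial of degree less than $sm\le R$. Then $\Theta_0[f_a]=0$ for every $a\in S$. For $f=f_a$, let $l(f)$ be the least $l$ with $\Theta_{l+1}[f]\ne0$. Call $f$ *singular at $j$* if $\Theta_{l(f)+1}[f](j)=0$. Each $f$ is singular at fewer than $sm$ points.

We claim that if distinct $f=f_a$ and $g=f_{a'}$ have the same jet at $j$, one of them is singular there. If $l(f)<l(g)$, then $\Theta_{l(f)+1}[f](j)=\Theta_{l(f)+1}[g](j)=0$, as required.

Suppose instead that $l(f)=l(g)=l$ and that $f$ is not singular at $j$. Let $Y_\kappa$ be the highest variable of $\Theta_l$, and let $f-g$ vanish to exact order $e$ at $j$. Then $\kappa<s\le e<q$, and

$$0=\Theta_l[f]-\Theta_l[g]\equiv\Theta_{l+1}[f]\,(f-g)^{(\kappa)}\pmod{(T-j)^{e-\kappa+1}}.$$

The product on the right vanishes to exact order $e-\kappa$, a contradiction. This proves the claim.

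In any group of two or more polynomials with a common jet at $j$, at least half are therefore singular at $j$. The number of pairs counted in A4 is at most $2sm|S|=\Lambda|S|$. ∎

### B. Proof of Lemma V.2

Normalize $\|v\|_1=R$ and put $\theta=R^{-2/5}$. Call the labels of the solution *true* and the others *false*. Sum the equations of the $R-1$ cells containing a label $a$. By A1, $(R-1)|v(a)|\le d\|v\|_1$. Hence

$$\|v\|_\infty\le2d,\qquad\|v\|_2^2\le2dR.\tag{8}$$

*Step 1: a closed set of labels.* Start with the set $S$ of labels that are true or satisfy $|v(a)|>\theta$. It has at most $2R/\theta$ elements. As long as some label outside $S$ shares more than $2\Lambda$ of its cells with labels of $S$ in its own block, add it to $S$.

The part of $S$ in a block cannot double in size. At that moment it would have at most $4R/\theta\le R^2$ elements and would violate A4. So the final set satisfies

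$$|S|\le4R^{7/5},\qquad\sum_{a\notin S}v(a)^2\le\theta R.\tag{9}$$

Call a cell *crowded* if one of its sides has at least two labels of $S$. Any other cell meeting $S$ is *single* or *double*, according to its number of labels in $S$. By A4, at most $\Lambda|S|$ pairs $(a,C)$ have $a\in S$ sharing its side of $C$ with another label of $S$. Each crowded cell contains at most one further label of $S$. Thus

$$\#\{(a,C):a\in S\cap C,\ C\text{ crowded}\}\le2\Lambda|S|.\tag{10}$$

*Step 2: an energy bound.* Writing $a$, or $a,b$, for the labels of $S$ in a cell, put

$$\mathcal E=\sum_{\text{single cells}}v(a)^2+\sum_{\text{double cells}}(v(a)-v(b))^2.$$

For $a\in S$ in a single or double cell $C$, let $o(a,C)$ be the sum of $v$ over the labels outside $S$ on the side of $a$. Let $o'(a,C)$ be the corresponding sum on the opposite side. The cell equation reads

$$v(a)=o'(a,C)-o(a,C)\quad\text{or}\quad v(a)-v(b)=o(b,C)-o(a,C),$$

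in the single and double cases respectively. By the closure of $S$, we have $\sum_{a,C}|o(a,C)|\le2\Lambda R$. Using (8),

$$\mathcal E\le8d\Lambda R+\sum_{\text{single cells}}v(a)\,o'(a,C).\tag{11}$$

For $b\notin S$, let $N(b)$ be the set of $a\in S$ that lie opposite $b$ in a single cell. The last sum in (11) equals $\sum_j\langle v,z_j\rangle$, where

$$z_j=\sum_{b\in\Sigma_j\setminus S}v(b)\mathbf 1_{N(b)}.$$

We have $|N(b)|\le R$. By A1, $|N(b)\cap N(b')|\le d$ for distinct $b,b'\in\Sigma_j$. Therefore

$$\|z_j\|_2\le\sqrt R\,\|v|_{\Sigma_j\setminus S}\|_2+\sqrt d\,\|v|_{\Sigma_j}\|_1.$$

Summing over $j$ and using (9) gives $\sum_j\|z_j\|_2\le R\sqrt{\theta R}+R\sqrt d$. By (8) and (11),

$$\mathcal E\le8d\Lambda R+\sqrt{2dR}\,\big(R\sqrt{\theta R}+R\sqrt d\big)\le11d\Lambda R^{9/5}.\tag{12}$$

*Step 3: false labels.* Call the two labels of $S$ in a double cell *partners*. A label has at most one partner in each block. Call it *rich* if it has more than $R/2$ partners.

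Let $a$ be false and rich. More than a $1/(16d^2)$ fraction of the ordered pairs of its distinct partners are incompatible. Otherwise a random set of $4d$ partners would contain fewer than one incompatible pair in expectation. Some such set would then be pairwise compatible, and A3 would make $a$ true.

So $a$ has at least $R^2/(128d^2)$ incompatible ordered pairs of partners. By A2, each such pair arises from at most $d$ labels $a$. The number of false rich labels is thus at most

$$128d^3|S|^2/R^2=O(d^3R^{4/5}).$$

By (8), they contribute $O(d^5R^{4/5})$ to $\|v\|_2^2$.

A label of $S$ that is not rich lies in at least $R/4$ cells that are single or crowded. By (8) and (10),

$$\frac R4\sum_{a\in S\text{ not rich}}v(a)^2\le\mathcal E+8d^2\Lambda|S|.\tag{13}$$

*Step 4: true labels.* Let $\tau_i$ be the value of $v$ at the true label of block $i$, and let $\bar\tau$ be the mean of these values. Any two true labels share a cell, which is double or crowded. Hence

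$$R\sum_i(\tau_i-\bar\tau)^2=\sum_{i<j}(\tau_i-\tau_j)^2\le\mathcal E+32d^2\Lambda|S|.\tag{14}$$

Combining (9), (12)–(14), and the bound for false rich labels gives

$$\|\Pi v\|_2^2\le\|v-\bar\tau u\|_2^2=O(\Lambda^5R^{4/5}).$$

Since $\|v\|_1=R$, this is the stated inequality. ∎

### C. Proof of Lemma V.3

Normalize $\|X\|_*=1$. Let $\tilde X$ be obtained by applying $\Pi$ to the argument $z$ of $y$. Then $\|\tilde X\|_*\le1$. Moreover, $\tilde X$ is symmetric in its inner arguments and vanishes when two of them form a pair in $E$. We bound $\operatorname{corr}(\tilde X)$.

*Step 1: diagonals.* For $1\le j\le t$, let $y_j$ be the tensor obtained by identifying $j$ inner row arguments of $y$ with $j$ inner column arguments. A vector in $V$ has the same sum on every block. So, for $a\in\Sigma_i$,

$$y(a,a,\dots)=\sum_{b\in\Sigma_i}y(a,b,\dots)=\sum_{b\in\Sigma_1}y(a,b,\dots).$$

Thus $y_j$ is the contraction of $y$ with the fixed vector $\mathbf 1_{\Sigma_1}$ in $j$ arguments. In particular, $y_j$ is symmetric in all its arguments, and its fibers lie in $V$. Fixing the $j$ identified arguments gives diagonal blocks of $X$, so Lemma III.2 yields

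$$\sum_{\mathbf a\in\Sigma^j}\|y_j(\mathbf a,\cdot)\|_F\le1.\tag{15}$$

Suppose that a linear map $\Gamma$ satisfies $\|\Gamma v\|_2\le\kappa\|v\|_1$ on $V$. If the columns $v_l$ of an array $Y$ lie in $V$, Minkowski's inequality gives

$$\|\Gamma Y\|_F\le\kappa\Big(\sum_l\|v_l\|_1^2\Big)^{1/2}\le\kappa\sum_a\|Y(a,\cdot)\|_2.\tag{16}$$

For $\Gamma=\Pi$ we may take $\kappa=4^{-t}R^{-1/2}$. For $\Gamma=I$ we may take $\kappa=2R^{-1/2}$, because $|\langle u,v\rangle|\le\|v\|_1$ and $\|u\|_2=\sqrt R$. Apply (16) successively to the $j$ identified arguments, once with $\Pi$ and then with $I$. By (15),

$$R^{j/2}\|\Pi y_j\|_F\le2^{j-1}4^{-t}.\tag{17}$$

Since $y_j$ is symmetric, (17) holds whichever argument $\Pi$ acts on. We use it for $z$.

*Step 2: a dual certificate.* Fix $w$ with $\tilde X_w\ne0$, and let $v=v_w$ be the vector associated with $\tilde X_w$ in Definition IV.1. Let $P$ be the orthogonal projector onto the span of the restrictions $v|_{\Sigma_i}$, $i\in[R]$. Then $Pv=v$, so $Q=vv^\top-P/2$ has norm $1/2$. Expanding,

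$$Q^{\otimes t}=(vv^\top)^{\otimes t}+\sum_{\emptyset\ne J\subseteq[t]}(-1/2)^{|J|}P_J,$$

where $P_J$ is the tensor product with $P$ in the positions of $J$ and $vv^\top$ elsewhere.

The entry $P(a,b)$ vanishes unless $a$ and $b$ lie in one block. On the support of $\tilde X_w$, this forces $a=b$. So only entries with $A_J=B_J$ contribute to $\langle\tilde X_w,DP_JD'\rangle$. Since $\sum_aP(a,a)^2\le\operatorname{Tr}P\le R$, the restriction of $P_J$ to these entries has Frobenius norm at most $R^{|J|/2}$. Writing $\tilde X_w^J$ for the corresponding restriction of $\tilde X_w$, we obtain

$$c_w\le2^{-t}\|\tilde X_w\|_*+\sum_{J\ne\emptyset}2^{-|J|}R^{|J|/2}\|\tilde X_w^J\|_F.$$

Now $\sum_w\|\tilde X_w^J\|_F^2=\|\Pi y_{|J|}\|_F^2$. Take the $\ell_2$ norm over $w$, and use Lemma III.2 and (17):

$$\operatorname{corr}(\tilde X)\le2^{-t}+\sum_{j=1}^t\binom tj2^{-j}\,2^{j-1}4^{-t}\le2^{1-t}.$$

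*Step 3: conclusion.* Theorem IV.1 gives $\|\tilde X\|_F\le2^{(8-t)/12}\le2\cdot2^{-t/12}$. Since $y$ is fully symmetric, the same bound holds when $\Pi$ acts on any one of its $4t+2$ arguments. Denote these commuting projectors by $\Pi_1,\dots,\Pi_{4t+2}$. They satisfy

$$I-\prod_i(I-\Pi_i)\preceq\sum_i\Pi_i.$$

The product projects onto the line spanned by $u^{\otimes(4t+2)}$. So $X$ is within Frobenius distance $2\sqrt{4t+2}\,2^{-t/12}$ of a matrix of rank at most one, which bounds $\sigma_2(X)$. ∎
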